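# MINTY VARIATIONAL PRINCIPLE IN SET-VALUED OPTIMIZATION: THE THREE MAXIMAL AFFINELY INVARIANT CLASSES OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

In vector and set-valued optimization, the Minty variational principle for weak minimizers is known under various generalized convexity assumptions on the scalarizations. We determine all the assumptions of this kind that work. An affinely invariant class of continuous functions yields the principle for all ordering cones in normed spaces if and only if it lies in one of three explicit classes. For differentiable functions, two of these are the pseudoconvex and the pseudoconcave functions. A continuous function on $\mathbb R^n$ which is in the third class on every line is an increasing transform of a quadratic polynomial. For classes of $C^2$ functions on $\mathbb R$ that contain the affine functions and are closed under positive affine rescaling, the same answer holds for each fixed cone in dimension at least two.

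**2020 Mathematics Subject Classification:** 49J40, 49J53, 90C29, 26B25.
**Key words:** Set-valued optimization, Minty variational principle, generalized convexity, quadratic functions.

**1. Introduction.** Let $K$ be a convex subset of a real linear space $X$ and let $f:K\to\mathbb R$. The Minty variational inequality (VI) of differential type asks for a point $x^*\in K$ such that

$$f'_-(x,x^*-x)\le 0,\quad x\in K, \tag{1}$$

where

$$f'_-(x,u)=\liminf_{t\to0^+}\frac1t\big(f(x+tu)-f(x)\big).$$

If $f$ is lower semicontinuous on segments, then every solution of (1) minimizes $f$ over $K$ [3]. This implication, the Minty variational principle, requires no convexity.

With several criteria some assumption is needed. Giannessi [7] proved the principle for convex criteria, and Yang, Yang and Teo [9] for pseudoconvex ones. In [4] it was extended to general cones and shown to fail for quasiconvex functions. Ginchev and Rocca [8] treated convex set-valued functions and polyhedral cones, and asked whether polyhedrality can be dropped. Set-valued results for general cones were then obtained in [5] and [6]. The pattern of this work is to choose a class of scalar functions and to require that the scalarizations of the objective belong to it. We know of no earlier result saying which classes can be chosen.

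In this paper we answer that question for classes of continuous functions invariant under affine changes of the variable. For $\theta\in[0,1]$ consider the condition

$$f(b)<f(a)\ \Longrightarrow\ f'_-\big(a+\theta(b-a),\,a-b\big)>0. \tag{2}$$

Theorem 3.1 says that a class yields the principle for all cones exactly when all its members satisfy (2) with one and the same $\theta\in\{0,\frac12,1\}$. For differentiable $f$, the values $0$ and $1$ give pseudoconvexity and pseudoconcavity. The value $\frac12$ admits all quadratic polynomials, including the indefinite ones. Among continuous functions on $\mathbb R^n$ it admits only their increasing transforms (Theorem 4.1).

Theorem 3.2 gives the classification for finitely many $C^1$ criteria, where the three classes are slightly larger. Theorem 3.3 concerns set-valued problems with one fixed cone. It shows that, for the $C^2$ classes described in the abstract, the validity of the principle does not depend on the cone, so that polyhedrality plays no role.

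The sufficiency of (2) is elementary, and for $\theta=0,1$ the argument is essentially that of [6], [9]. The new results are the converses and Theorem 4.1. The midpoint property of quadratic polynomials is classical, see Aczél [1]. The closest precedent for Theorem 4.1 is due to Chew, Epstein and Segal [2], who derived quadratic representations of monotone preferences over lotteries from a symmetry along segments. Theorem 4.1 assumes no monotonicity.

**2. Preliminaries.** Throughout, $Y\neq\{0\}$ is a normed space, $C\subset Y$ is a pointed closed convex cone, $e\in\operatorname{int}C$, and $C'$ is the positive polar cone. The base $B=\{\xi\in C'\mid\langle\xi,e\rangle=1\}$ is weak\* compact. We consider the problem

$$\min\nolimits_C F(x),\quad x\in K, \tag{3}$$

where $F:K\rightsquigarrow Y$ has nonempty compact convex values and is Hausdorff continuous on segments. The scalarizations $\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle$ are then jointly continuous for $\xi\in B$ and $x$ in a segment.

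As in [8], $x^*\in K$ is a *set $w$-minimizer* if there is no $x\in K$ with $F(x^*)\subset F(x)+\operatorname{int}C$. By the separation theorem, this inclusion is equivalent to

$$\phi_\xi(x)<\phi_\xi(x^*)\quad\text{for all }\xi\in B. \tag{4}$$

For single-valued $F$, the set $w$-minimizers are the weakly efficient points.

We include in the data of the problem a weak\* closed set $\Xi\subset B$ containing the extreme points of $B$. A point $x^*\in K$ solves the Minty VI if

$$\text{for every }x\in K\text{ there is }\xi\in\Xi\text{ with }(\phi_\xi)'_-(x,x^*-x)\le0. \tag{5}$$

For $\Xi=B$ this is the inequality of [8, Theorem 3.3] and [6]. For a differentiable single-valued objective $f$ it reads $f'(x)(x^*-x)\notin\operatorname{int}C$, whatever $\Xi$ is. We say that *the Minty principle holds* if every solution of (5) is a set $w$-minimizer.

A *class* is a set $\mathcal C$ of continuous real functions, each defined on an open interval, such that $g\in\mathcal C$ implies $g(\alpha\,\cdot+\beta)\in\mathcal C$ for all $\alpha\ne0$, $\beta\in\mathbb R$. The problem is *of type $\mathcal C$* if, for all $\xi\in\Xi$ and all distinct $a,b\in K$, the function $t\mapsto\phi_\xi(a+t(b-a))$, $t\in[0,1]$, is the restriction of a member of $\mathcal C$.

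Let $g$ be continuous on an open interval. A *chord* of $g$ is an ordered pair $(a,b)$ with $g(b)<g(a)$; both $a<b$ and $a>b$ are allowed. The chords form an open subset of $\mathbb R^2$. We write $g_{a,b}(t)=g(a+t(b-a))$ and call $a+\theta(b-a)$ the *$\theta$-point* of the chord. For $\theta\in[0,1]$ define the classes

$$\mathcal P_\theta=\{g\mid (g_{a,b})'_-(\theta,-1)>0\text{ for every chord }(a,b)\},$$

$$\mathcal Q_\theta=\{g\mid g_{a,b}\text{ is strictly decreasing near }\theta\text{ for every chord }(a,b)\}.$$

Thus $\mathcal P_\theta$ is given by (2). We call $g$ *regular* if, at each point of each open interval of strict monotonicity, its lower Dini derivative in the direction of increase is positive.

We use the scalar principle in the following form.

**Theorem 2.1** [3]. *If $g$ is continuous on $[a,b]$ and $g'_-(t,-1)\le0$ for all $t\in(a,b]$, then $g$ is nondecreasing on $[a,b]$.*

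Applying this to $-g$, we see that a continuous $g$ with $g'_-(t,-1)>0$ throughout an open interval is nonincreasing there. It has no interval of constancy, so it is strictly decreasing.

**Lemma 2.1.** (i) *$\mathcal P_\theta$ consists of the regular members of $\mathcal Q_\theta$.*

(ii) *$g\in\mathcal Q_\theta$ if and only if $-g\in\mathcal Q_{1-\theta}$.*

(iii) *$g\in\mathcal Q_0$ if and only if $g$ is semistrictly quasiconvex, that is, $g_{a,b}<g(a)$ on $(0,1)$ for every chord $(a,b)$.*

**Proof.** (i) Let $g\in\mathcal P_\theta$. Small translates of a chord $(a,b)$ are chords, so $(g_{a,b})'_-(t,-1)>0$ for all $t$ near $\theta$. Hence $g\in\mathcal Q_\theta$. Each point of an open interval of strict monotonicity is the $\theta$-point of a chord in that interval, so $g$ is regular. The converse is immediate.

(ii) The pair $(a,b)$ is a chord of $g$ exactly when $(b,a)$ is a chord of $-g$, and $(-g)_{b,a}(t)=-g_{a,b}(1-t)$.

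(iii) Let $g\in\mathcal Q_0$ and suppose that $g_{a,b}(t)\ge g(a)$ for some $t\in(0,1)$. Since $g_{a,b}$ strictly decreases near $0$, there is a least such $t$. The pair $(t,1)$ is a chord of $g_{a,b}$, so $g_{a,b}$ strictly decreases near $t$, contrary to the choice of $t$. Conversely, for $s<s'$ near $0$ the pair $(s,1)$ is a chord of $g_{a,b}$, and semistrict quasiconvexity gives $g_{a,b}(s')<g_{a,b}(s)$. □

None of $\mathcal P_0$, $\mathcal P_{1/2}$, $\mathcal P_1$ contains another. Indeed, $\exp t-t$ belongs only to the first and its negative only to the last, while only $\mathcal P_{1/2}$ contains both $t^2$ and $-t^2$.

**3. Minty VI and classes of scalarizations.** We begin with two lemmas on functions of one variable. A chord $(a,b)$ is called *simple* if $g_{a,b}>g(b)$ on $[0,1)$, or if $g_{a,b}<g(a)$ on $(0,1]$. The correspondence in the proof of Lemma 2.1(ii) preserves simple chords.

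**Lemma 3.1.** *Let $g$ be continuous on an open interval $I$, let $\theta\in[0,1]$, and suppose that $g_{a,b}$ is strictly decreasing near $\theta$ for every simple chord $(a,b)$.*

(i) *If $\theta<\frac12$, then $g\in\mathcal Q_0$. If $\theta>\frac12$, then $g\in\mathcal Q_1$.*

(ii) *If $\theta=\frac12$ and $I=\mathbb R$, then $g$ is constant, or strictly monotone, or a strictly monotone function of $|t-c|$, or a strictly monotone function of $\cos\omega(t-c)$, where $c\in\mathbb R$ and $\omega>0$. The first three forms belong to $\mathcal Q_{1/2}$ and the fourth does not.*

**Proof.** Call $[p,p']$, $p<p'$, a *hump* if $g(p)=g(p')<g(t)$ for all $t\in(p,p')$. A hump of $-g$ is called a *valley*. Let $\theta\le\frac12$ and let $[p,p']$ be a hump of length $d$. For every $a\in(p,p')$ the chords $(a,p)$ and $(a,p')$ are simple. Letting $a$ vary, we obtain that

$$g\text{ strictly increases on }(p,\,p'-\theta d)\text{ and strictly decreases on }(p+\theta d,\,p'). \tag{6}$$

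(i) If $\theta<\frac12$, the two intervals in (6) overlap. Hence there are no humps, which means that $g$ is quasiconvex.

The next step uses only quasiconvexity and $\theta<1$. Suppose that $(a,b)$ is a chord, say with $a<b$, and that $g(p)=g(a)$ for some $p\in(a,b)$. Take the largest such $p$. By quasiconvexity, $g$ is constant on $[a,p]$ and $g<g(a)$ on $(p,b]$. Let $b_\varepsilon$ be the first point after $p$ at which $g=g(a)-\varepsilon$. The chord $(a,b_\varepsilon)$ is simple, and $b_\varepsilon\to p$ as $\varepsilon\to0^+$. For small $\varepsilon$ its $\theta$-point lies in $[a,p)$, a contradiction. Thus $g\in\mathcal Q_0$ by Lemma 2.1(iii). For $\theta>\frac12$, pass to $-g$.

(ii) By (6), on a hump $g$ strictly increases up to the midpoint and strictly decreases after it. Applying this also to the smaller humps cut out at higher levels, we see that on the hump $g$ is symmetric about the midpoint. The analogous statements hold for valleys.

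Let $g$ be nonconstant. Then it has no interval of constancy. Otherwise, let $p$ be a finite endpoint of a maximal such interval and $a$ an interior point. Let $b_\varepsilon$ be the first point beyond $p$ with $|g(b_\varepsilon)-g(p)|=\varepsilon$. One of $(a,b_\varepsilon)$, $(b_\varepsilon,a)$ is a simple chord, and for small $\varepsilon$ its midpoint is interior to the interval of constancy, which is impossible.

Consequently every local maximum point is interior to a hump, and so is its midpoint. Likewise every local minimum point is the midpoint of a valley. If there is no local extremum, $g$ is strictly monotone. Otherwise, after a change of sign, there is a local maximum point $c$. Let $R$ be the supremum of the radii of the humps centred at $c$. If $R=\infty$, then $g$ has the third form.

If $R<\infty$, then $[c-R,c+R]$ is a hump. Put $\lambda=g(c\pm R)$. We claim that $g\ge\lambda$ on $\mathbb R$. Suppose that $g$ takes a value $\mu<\lambda$, say to the right of $c$, and let $b$ be the first point after $c$ where it does so. If $g$ also takes the value $\mu$ to the left of $c$, we get a larger hump, necessarily centred at $c$. If it does not, then $(2c-b,b)$ is a simple chord with midpoint $c$. Both are impossible, which proves the claim.

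Hence $c\pm R$ are minimum points. By the same argument, the largest valleys centred at them end at maximum points. Since $g$ is strictly monotone between $c$ and $c\pm R$, these valleys have radius $R$. Continuing in both directions, we find that $g$ is a strictly increasing function of $\cos(\pi(t-c)/R)$.

The first three forms clearly belong to $\mathcal Q_{1/2}$. An affine substitution brings the fourth to $g(t)=\psi(\cos t)$ with $\psi$ strictly increasing. Since $\cos(m+r)-\cos(m-r)=-2\sin m\sin r$, all pairs

$$(m-r,\,m+r),\qquad -\pi<m<0,\quad \pi<r<2\pi, \tag{7}$$

are chords. But $g$ increases near their midpoints, so $g\notin\mathcal Q_{1/2}$. □

For a class $\mathcal C$, let $\mathcal D$ be the set of its members for which $(0,1)$ is a chord. Thus $g_{a,b}\in\mathcal D$ for every chord of every $g\in\mathcal C$. Let $N(g)$ be the open set of points near which $g$ is strictly decreasing.

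**Lemma 3.2.** *Suppose that any finitely many of the sets $N(g)\cap[0,1]$, $g\in\mathcal D$, have a common point. Then $\mathcal C\subset\mathcal Q_\theta$ for some $\theta\in\{0,\frac12,1\}$.*

**Proof.** By compactness there is $\theta\in[0,1]$ with $\theta\in\operatorname{cl}N(g)$ for all $g\in\mathcal D$. Fix $g\in\mathcal D$. Its small translates are in $\mathcal D$, so $N(g)$ is dense in an open interval $J$ containing $\theta$.

Suppose that $g(a)<g(b)$ for some $a<b$ in $J$. Since $g_{b,a}\in\mathcal D$, the point $b+\theta(a-b)\in J$ is a limit of points near which $g$ strictly increases. This contradicts the density of $N(g)$ in $J$. So $g$ is nonincreasing on $J$, and by the same density it is strictly decreasing there. Thus $\mathcal C\subset\mathcal Q_\theta$. If $\theta\ne\frac12$, apply Lemma 3.1(i). □

**3.1. Case 1: continuous classes and all cones.**

**Theorem 3.1.** *Let $\mathcal C$ be a class. The Minty principle holds for every problem of type $\mathcal C$, with arbitrary $Y$, $C$ and $\Xi$, if and only if $\mathcal C$ is contained in one of $\mathcal P_0$, $\mathcal P_{1/2}$, $\mathcal P_1$. The same is true if only single-valued problems are considered.*

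**Proof.** Let $\mathcal C\subset\mathcal P_\theta$, $\theta\in\{0,\frac12,1\}$, and suppose that $x^*$ is not a set $w$-minimizer. By (4) there is $\bar x\in K$ such that the functions $g_\xi(t)=\phi_\xi(x^*+t(\bar x-x^*))$ satisfy $g_\xi(1)<g_\xi(0)$ for all $\xi\in\Xi$.

If $\theta\ne0$, put $t=\theta$. If $\theta=0$, use the compactness of $\Xi$ to choose $t\in(0,1)$ with $g_\xi(1)<g_\xi(t)$ for all $\xi\in\Xi$, and apply the definition of $\mathcal P_0$ to the chord $(t,1)$. In both cases $(g_\xi)'_-(t,-1)>0$ for all $\xi\in\Xi$. Hence (5) fails at $x=x^*+t(\bar x-x^*)$.

Conversely, assume the principle for single-valued problems of type $\mathcal C$. Let $S$ be a compact metric space, and let $G:S\times[0,1]\to\mathbb R$ be continuous, with each $G(s,\cdot)$ the restriction of a member of $\mathcal D$. Take for $Y$ the space of continuous functions on $S$, for $C$ the cone of nonnegative functions, $e=1$, and for $\Xi$ the point evaluations. The problem with $K=[0,1]$ and $F(t)=\{G(\cdot,t)\}$ is of type $\mathcal C$, and $0$ is not a set $w$-minimizer. So $0$ does not solve (5), which means that

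$$\text{there is }t\in(0,1]\text{ such that }G(s,\cdot)'_-(t,-1)>0\text{ for all }s\in S. \tag{8}$$

Let $g_1,\dots,g_m\in\mathcal D$. Apply (8) to $S=\{1,\dots,m\}\times[-\delta,\delta]$ and $G((i,s),t)=g_i(t+s)$, with $\delta>0$ small. We obtain $t\in(0,1]$ such that each $(g_i)'_-(\cdot,-1)$ is positive on $[t-\delta,t+\delta]$. Hence $t\in N(g_i)$ for all $i$. By Lemma 3.2, $\mathcal C\subset\mathcal Q_\theta$ with $\theta\in\{0,\frac12,1\}$.

Next let $g\in\mathcal C$ be strictly decreasing near $c$. For small $\varepsilon>0$ apply (8) to

$$G(s,t)=g(c+\varepsilon(t-s)),\qquad s\in S=[0,1]. \tag{9}$$

The choice $s=t$ gives $g'_-(c,-1)>0$. Since $\mathcal C$ is invariant under reflections, all its members are regular. By Lemma 2.1(i), $\mathcal C\subset\mathcal P_\theta$. □

The results of [7] and [9] assert that the Minty VI is also necessary for optimality. This additional requirement singles out the first class.

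**Corollary 3.1.** *Let the class $\mathcal C$ contain a nonmonotone function. The solutions of* (5) *coincide with the weakly efficient points in every single-valued problem of type $\mathcal C$ if and only if $\mathcal C\subset\mathcal P_0$.*

**Proof.** Assume that they coincide. If some $g\in\mathcal C$ had a hump $[p,p']$, then $p$ would minimize $g$ over it, but by Theorem 2.1 it would not solve (1). So all members of $\mathcal C$ are quasiconvex. A nonmonotone member is then not quasiconcave, whence $\mathcal C\not\subset\mathcal P_1$. By the proof of Lemma 3.1(i), a quasiconvex member of $\mathcal P_{1/2}$ lies in $\mathcal Q_0$, and being regular it lies in $\mathcal P_0$. Theorem 3.1 now gives $\mathcal C\subset\mathcal P_0$.

Conversely, let $\mathcal C\subset\mathcal P_0$. One inclusion is Theorem 3.1. If (5) fails at $x$, quasiconvexity gives $\phi_\xi(x)<\phi_\xi(x^*)$ for all $\xi\in\Xi$. The difference $\phi_\xi(x^*)-\phi_\xi(x)$ is linear in $\xi$ and attains its minimum over $B$ at an extreme point. Hence (4) holds. □

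**3.2. Case 2: smooth classes and Pareto cones.** In the setting of [7] and [9] there are finitely many criteria, and regularity is no longer needed.

**Theorem 3.2.** *Let $\mathcal C$ be a class of $C^1$ functions. Consider the single-valued problems of type $\mathcal C$ with $C=\mathbb R^m_+$, $m$ arbitrary, and $\Xi$ the set of coordinate functionals. The Minty principle holds for all of them if and only if $\mathcal C$ is contained in one of $\mathcal Q_0$, $\mathcal Q_{1/2}$, $\mathcal Q_1$.*

**Proof.** Restricting to segments, we see that the principle holds for all these problems exactly when any $g_1,\dots,g_m\in\mathcal D$ admit a point $t\in(0,1]$ with $g_i'(t)<0$ for all $i$. Such a point lies in each $N(g_i)$, so necessity follows from Lemma 3.2.

If $\mathcal C\subset\mathcal Q_\theta$, then the $g_i$ strictly decrease on a common open interval $J\subset(0,1)$. The sets $\{t\in J\mid g_i'(t)<0\}$ are open and dense in $J$, so they intersect. □

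For instance, $t^3$ belongs to every $\mathcal Q_\theta$ and to no $\mathcal P_\theta$.

**3.3. Case 3: smooth classes and one fixed cone.** The necessity proof in Theorem 3.1 uses infinite-dimensional spaces, and it restricts only the extreme scalarizations. We now fix the cone, which may be $\mathbb R^2_+$, and require all the scalarizations to be in the class, as $C$-convexity does in [8].

**Theorem 3.3.** *Fix $Y$ with $\dim Y\ge2$, fix the cone $C$, and let $\Xi=B$. Let $\mathcal C$ be a class of $C^2$ functions on $\mathbb R$ which contains the affine functions and is closed under $g\mapsto\alpha g+\beta$, $\alpha>0$, $\beta\in\mathbb R$. The Minty principle holds for all set-valued problems of type $\mathcal C$ with this cone if and only if $\mathcal C$ is contained in one of $\mathcal P_0$, $\mathcal P_{1/2}$, $\mathcal P_1$.*

**Proof.** Sufficiency is part of Theorem 3.1. Assume that the principle holds. Call $G:[0,1]^2\to\mathbb R$ a *path* if each $G(s,\cdot)$ is the restriction of a member of $\mathcal D$, the functions $G$ and $\partial_sG$ are continuous, and $\partial_sG$ is Lipschitz in $s$, uniformly in $t$.

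*Step 1. Every path satisfies* (8). Since $C$ is pointed and $\dim Y\ge2$, the base $B$ is not a singleton. So there is $v\in Y$ with $\{\langle\xi,v\rangle\mid\xi\in B\}=[0,1]$. For large $M$, the function $H(s,t)=G(s,t)-Ms^2$ is concave in $s$. Put

$$F(t)=\operatorname{conv}\{H(s,t)\,e+\partial_sH(s,t)(v-se)\mid s\in[0,1]\},\qquad t\in K=[0,1].$$

These sets lie in a two-dimensional subspace, are compact and convex, and depend continuously on $t$. A concave $C^1$ function is the minimum of its tangents, so $\phi_\xi(t)=H(\langle\xi,v\rangle,t)$ for all $\xi\in B$. The problem is therefore of type $\mathcal C$. By (4), the point $0$ is not a set $w$-minimizer, and (8) follows.

*Step 2. Components.* After the substitution $s\mapsto3s^2-2s^3$, which makes $\partial_sG$ vanish at both ends, paths can be concatenated. Hence being joined by a path is an equivalence relation on $\mathcal D$. We call its equivalence classes *components*. Any finitely many members of a component lie on one path. By Step 1 and compactness, each component $\mathcal E$ has a point $\theta(\mathcal E)\in[0,1]$ with

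$$\theta(\mathcal E)\in\operatorname{cl}\{t\mid g'(t)<0\}\quad\text{for all }g\in\mathcal E. \tag{10}$$

If two chords of $g\in\mathcal C$ are joined by a polygonal line consisting of chords, then the corresponding functions $g_{a,b}$ lie in one component. By linear interpolation, all strictly decreasing affine functions lie in one component $\mathcal E_0$.

*Step 3. If $(a,b)$ is a simple chord of $g\in\mathcal C$, then $g_{a,b}\in\mathcal E_0$.* We may suppose that the chord is $(0,1)$. Let $g>g(1)$ on $[0,1)$. By Sard's theorem we can choose a noncritical value $\lambda>g(1)$ arbitrarily close to $g(1)$. The first point $b\in[0,1]$ with $g(b)=\lambda$ is then arbitrarily close to $1$, and $g'(b)<0$. Move the chord from $(0,1)$ to $(0,b)$, and then move its first point towards $b$. Passing only through chords, we reach a chord $(a,b)$, $a<b$, with $g'<0$ on $[a,b]$. If instead $g<g(0)$ on $(0,1]$, the same is achieved by exchanging the roles of the two ends.

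Put $d=b-a$ and

$$u(r,t)=t\int_0^1g'(a+rt\tau)\,d\tau,\qquad G(s,t)=g(a)+d\,u(ds^2,t).$$

For $r>0$ we have $u(r,t)=(g(a+rt)-g(a))/r$. Hence all $G(s,\cdot)$ are in $\mathcal D$, the function $G(0,\cdot)$ is affine, and $G(1,\cdot)=g_{a,b}$. The derivative $u_r$ is continuous up to $r=0$, and $ru_{rr}=t^2g''(a+rt)-2u_r$ for $r>0$. So $\partial_sG$ is continuous, and $\partial_s^2G=2d^2u_r+4d^2ru_{rr}$, where $r=ds^2$, is bounded for $s>0$. Thus $G$ is a path.

*Step 4. Conclusion.* Let $\theta=\theta(\mathcal E_0)$ and let $(a,b)$ be a simple chord of $g\in\mathcal C$. All small translates of $g_{a,b}$ are in $\mathcal E_0$. By (10), the continuous function $g_{a,b}'$ is negative on a dense subset of a neighbourhood of $\theta$. So $g_{a,b}$ strictly decreases near $\theta$, and Lemma 3.1 applies to every $g\in\mathcal C$. If $\theta\ne\frac12$, it gives $\mathcal C\subset\mathcal Q_0$ or $\mathcal C\subset\mathcal Q_1$.

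If $\theta=\frac12$, it gives $\mathcal C\subset\mathcal Q_{1/2}$, provided we exclude members $g(t)=\psi(\cos t)$ with $\psi$ strictly increasing. The chords (7) of such a function form a convex set, so they determine a single component. By (10), there is $\tau\in[-1,1]$ with $g'(m+\tau r)\le0$ for all $m$ and $r$ as in (7). If $\tau=0$, this is false because $g$ strictly increases on $(-\pi,0)$. If $\tau\ne0$, it is false because the points $m+\tau r$ fill an interval of length greater than $\pi$.

Finally, (9) is a path, so all members of $\mathcal C$ are regular. Lemma 2.1(i) completes the proof. □

**4. The midpoint class and quadratic functions.** It remains to identify the functions of several variables which belong to the third class on every line.

**Theorem 4.1.** *Let $h:\mathbb R^n\to\mathbb R$ be continuous. The restrictions of $h$ to all lines belong to $\mathcal Q_{1/2}$ if and only if $h=\psi\circ q$, where $q$ is a polynomial of degree at most two and $\psi$ is strictly increasing on $q(\mathbb R^n)$.*

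**Proof.** Sufficiency follows from the identity $q(b)-q(a)=q'\big(\frac{a+b}2\big)(b-a)$.

For necessity, Lemma 3.1(ii) shows that on each line $h$ is constant, strictly monotone, or a strictly monotone function of $|t-c|$. This settles $n=1$, so let $n\ge2$ and let $h$ be nonconstant.

Suppose first that the third form never occurs. A nonempty level set then contains the line through any two of its points, so it is an affine subspace. Through each of its points passes a line on which $h$ is strictly monotone. Hence the level set separates $\mathbb R^n$ and is a hyperplane. Distinct level sets are disjoint, hence parallel, and $h$ is a strictly monotone function of a linear form.

Otherwise, after a change of sign, there is a line on which $h$ is a strictly increasing function of $|t-c|$. Call any such line a *V-line*. Choose coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ in which some V-line has direction $(1,0)$. For $\alpha,\beta\in\mathbb R^{n-1}$ let $L(\alpha,\beta)$ be the line $t\mapsto(t,\alpha+t\beta)$.

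*Step 1. Lipschitz dependence of the level crossings.* Let $L(\alpha_0,\beta_0)$ be a V-line and $\lambda$ a nonminimal value of $h$ on it. The function $h-\lambda$ changes sign twice on this line, and these sign changes persist under small perturbations. Hence the nearby lines $L(\alpha,\beta)$ are V-lines, and on them $h=\lambda$ at exactly two parameters $l(\alpha,\beta)<r(\alpha,\beta)$, which are continuous in $(\alpha,\beta)$. The centre $c=(l+r)/2$ is continuous and does not depend on $\lambda$.

Since $c<r$, there are a ball $W$ around the right crossing point of $L(\alpha_0,\beta_0)$ and a number $\delta>0$ such that $h$ strictly increases along every segment in $W$ with direction $(1,\beta)$, $|\beta-\beta_0|\le2\delta$. Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be close to $(\alpha_0,\beta_0)$, with right crossing parameters $r\ne r'$. The two crossing points lie in $W$, and $h$ has the same value at both. The slope of the segment joining them is

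$$\beta'+\frac{\alpha'-\alpha+r(\beta'-\beta)}{r'-r}.$$

It must differ from $\beta_0$ by more than $2\delta$, hence from $\beta'$ by more than $\delta$. Therefore

$$\delta|r'-r|\le|\alpha'-\alpha|+|r|\,|\beta'-\beta|.$$

Thus $r$, and likewise $l$, is locally Lipschitz, and so differentiable almost everywhere.

*Step 2. Two differential identities.* For small $w\in\mathbb R^{n-1}$, the line $L(\alpha-rw,\beta+w)$ has the same right crossing point as $L(\alpha,\beta)$. Hence $\nabla_\beta r=r\nabla_\alpha r$ almost everywhere, and similarly $\nabla_\beta l=l\nabla_\alpha l$. For the product $\Pi_\lambda=lr$ this gives, almost everywhere,

$$\nabla_\alpha\Pi_\lambda=4c\nabla_\alpha c-2\nabla_\beta c,\qquad \nabla_\beta\Pi_\lambda=2\Pi_\lambda\nabla_\alpha c. \tag{11}$$

Take any other nonminimal value $\mu$ of $h$ on $L(\alpha_0,\beta_0)$, and work in a small product of balls around $(\alpha_0,\beta_0)$. Since $\Pi_\lambda=c^2-(r-c)^2$, the Lipschitz function $\Delta=\Pi_\lambda-\Pi_\mu$ never vanishes. By the first identity in (11), it depends only on $\beta$. By the second, $\nabla_\alpha c=\nabla_\beta\Delta/(2\Delta)$ almost everywhere.

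Hence $c(\cdot,\beta)$ is affine for almost every $\beta$, and by continuity for every $\beta$. (This is the counterpart of the linear expansion paths in [2].) Its coefficients are Lipschitz in $\beta$. For almost every $\beta$, the right side of the first identity in (11) is therefore affine in $\alpha$, and $\Pi_\lambda(\cdot,\beta)$ is a polynomial of degree at most two. By continuity this too holds for every $\beta$.

*Step 3. Construction of $q$.* Now put $\beta=0$. Let $\Omega$ be a connected component of the open set of those $\alpha$ for which $L(\alpha,0)$ is a V-line. By Step 2, $c$ is affine on $\Omega$, and we extend it affinely to $\mathbb R^{n-1}$. Also by Step 2, $\rho_\lambda=(r-c)^2$ is locally a polynomial of degree at most two, and its gradient does not depend on $\lambda$. These gradients define a locally affine vector field on $\Omega$ with symmetric derivative. Since $\Omega$ is connected, there is a single polynomial $k$ of degree at most two such that each $\rho_\lambda+k$ is locally constant on its domain in $\Omega$. Put

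$$q(t,\alpha)=(t-c(\alpha))^2+k(\alpha),\qquad \Psi(\alpha,z)=h\big(c(\alpha)+\sqrt{z-k(\alpha)},\,\alpha\big),\quad z\ge k(\alpha).$$

For $\alpha\in\Omega$, the function $\Psi(\alpha,\cdot)$ is strictly increasing. For each $z$, the function $\Psi(\cdot,z)$ is locally constant on $\Omega\cap\{k<z\}$. Indeed, if $\Psi(\alpha_0,z)=\lambda$ at a point $\alpha_0$ of this set, then $\rho_\lambda+k=z$ at $\alpha_0$, and hence near $\alpha_0$.

We claim that $\Omega=\mathbb R^{n-1}$. Otherwise there is a segment $[\alpha_0,\alpha_1)\subset\Omega$ with $\alpha_1\notin\Omega$. For all $z$ greater than the maximum of $k$ on $[\alpha_0,\alpha_1]$, continuity gives $\Psi(\alpha_1,z)=\Psi(\alpha_0,z)$. So $h(t,\alpha_1)$ strictly increases for large $t$. By continuity it is also symmetric about $c(\alpha_1)$. Thus $L(\alpha_1,0)$ is a V-line and $\alpha_1\in\Omega$, a contradiction.

*Step 4. The functions $h$ and $q$ define the same order.* By Step 3, near each point outside the hyperplane $E=\{t=c(\alpha)\}$, the function $h$ is a strictly increasing function of $q$. Consider a line not contained in $E$. It meets $E$ at most once. If $q$ is constant or strictly monotone on this line, then so is $h$, in the same sense. If $q$ has a vertex on it, then $h$ is strictly monotone in the same sense as $q$ on each side of the vertex, and by Lemma 3.1(ii) it is symmetric about the vertex. Thus $h(x)-h(x')$ and $q(x)-q(x')$ have the same sign whenever $x\notin E$ or $x'\notin E$.

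For $x,x'\in E$, put $x_\varepsilon=x+(\varepsilon,0)$ with $\varepsilon>0$. Then $x_\varepsilon\notin E$ and $q(x_\varepsilon)=q(x)+\varepsilon^2$. If $q(x')\le q(x)$, then $h(x')<h(x_\varepsilon)$, and in the limit $h(x')\le h(x)$. If $q(x)<q(x')$, then $h(x)<h(x_\varepsilon)<h(x')$ for small $\varepsilon$. Hence $h=\psi\circ q$ with $\psi$ strictly increasing. □

**Corollary 4.1.** *Let $h:\mathbb R^n\to\mathbb R$ be continuous and neither quasiconvex nor quasiconcave, and let $\mathcal C$ be the class of its restrictions to lines. If the Minty principle holds for every single-valued problem of type $\mathcal C$, then $h$ is a strictly increasing transform of a quadratic polynomial. If $h$ is $C^1$, it suffices to assume the principle for the problems of Theorem 3.2.*

**Proof.** By Lemma 2.1, $\mathcal C$ lies in neither $\mathcal Q_0$ nor $\mathcal Q_1$. So Theorem 3.1, respectively Theorem 3.2, gives $\mathcal C\subset\mathcal Q_{1/2}$, and Theorem 4.1 applies. □

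The third class covers, for every cone, the objectives $F(x)=Q(x)+\sum_{j=1}^Nq_j(x)A_j$, where $Q:\mathbb R^n\to Y$ is any quadratic map, the $q_j$ are quadratic polynomials nonnegative on $K$, and the $A_j$ are nonempty compact convex sets. Theorem 4.1 does not extend to arbitrary convex domains, since $\sin t$ on $(-\pi,\pi)$ belongs to $\mathcal P_{1/2}$.

We leave open whether a bounded number of criteria suffices for the necessity part of Theorem 3.2. Two do not. For the class of the functions $\cos(\alpha t+\beta)$, every member of $\mathcal D$ has negative derivative on more than half of $[0,1]$. The principle therefore holds for any two such criteria, although the class lies in none of $\mathcal Q_0$, $\mathcal Q_{1/2}$, $\mathcal Q_1$.
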